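# Polar Representations in Reinforcement Learning: TD Matches Monte Carlo with a Constant Factor More Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation is useful only if the algorithm that consumes it can recover value functions from it. For Monte Carlo regression and an unknown reward, the best $d$ features are the top singular vectors of the successor representation. Le Lan et al. (2023) posed the corresponding problem for temporal difference (TD) learning and left it unsolved beyond symmetric chains. We determine its value up to a constant factor in the number of features. For every finite MDP, discount factor and sampling distribution, on- or off-policy, there are $O(d)$ features whose TD error, averaged over isotropic rewards, is no larger than the Monte Carlo error of the best $d$ features. For the worst unit-norm reward, $O(d/\epsilon)$ features come within a factor $1+\epsilon$, also on infinite state spaces. All constants are absolute. The construction closes the features under the orthogonal polar factor of the successor representation. We also show that the overhead cannot be less than two, and that it must grow with the horizon for general reward distributions. Singular vectors, invariant subspaces and random cumulants can all miss the optimum by an unbounded factor.

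## 1 Introduction

Deep reinforcement learning agents predict values linearly from learnt features, and auxiliary tasks are a common way to shape these features (Bellemare et al., 2019; Lyle et al., 2021; Farebrother et al., 2023). When value prediction is treated as regression, the features to aim for are given by a singular value decomposition. Most agents bootstrap instead. On-policy, the error of the TD fixed point can exceed the regression error by a factor $(1-\gamma^2)^{-1/2}$ (Tsitsiklis and Van Roy, 1997; Yu and Bertsekas, 2010). Off-policy, it can exceed it by any factor (Kolter, 2011).

Le Lan et al. (2023) therefore defined the representation that minimizes the TD error on average over rewards. They observed that neither the singular vectors learnt by Monte Carlo auxiliary tasks nor the invariant subspaces associated with TD auxiliary tasks attain this minimum in general. This leaves a basic question open. If a few features are enough for regression, are a few features enough for bootstrapping?

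We answer it positively (Section 4). Let $\mathcal E_{\rm TD}(k)$ and $\mathcal E_{\rm MC}(k)$ be the least mean squared errors attainable with $k$ features for isotropic rewards. There is an absolute constant $C$ such that
$$
\mathcal E_{\rm MC}(Cd)\;\le\;\mathcal E_{\rm TD}(Cd)\;\le\;\mathcal E_{\rm MC}(d).
$$
The horizon, the number of states and the distribution shift do not enter this bound.

The key object is the orthogonal map $Q$ that sends the left singular vectors of the successor representation to its right singular vectors (Section 3). On a $Q$-invariant representation, TD behaves as it does on a reversible chain. Since $Q$ is orthogonal, approximate invariance is cheap to obtain. The main work is to show that a fixed accuracy is enough, however ill-conditioned the Bellman equation is.

Finally, we give examples showing that extra features are necessary (Section 4.1), that standard auxiliary tasks can fail to supply them (Section 4.2), and that an assumption on the rewards is needed (Section 4.3).

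## 2 Background

We fix a policy $\pi$ in a Markov decision process with discount factor $\gamma\in[0,1)$, and write $P$ for its transition operator. States are sampled from a distribution $\xi$, which need not be stationary. Inner products, adjoints and orthogonal projections refer to the real Hilbert space $\mathcal H=L^2(\xi)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

**Assumption 1.** The operator $L=I-\gamma P$ is bounded on $\mathcal H$ and has a bounded inverse $R$.

This holds whenever there are finitely many states, $S$ in number, and $\xi$ has full support. It also holds on any state space when $\xi$ is stationary. The operator $R$ is the *successor representation* (Dayan, 1993), and the value function of a reward $r$ is $V^\pi=Rr$.

### 2.1 Monte Carlo and TD Policy Evaluation

A *representation* is a finite-dimensional subspace $\mathcal V\subseteq\mathcal H$, spanned by the columns of a full-rank feature matrix $\Phi$. Batch Monte Carlo returns the orthogonal projection $\Pi_{\mathcal V}Rr$.

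The TD fixed point is the $v\in\mathcal V$ such that $Lv-r\perp\mathcal V$. This is also the LSTD solution (Bradtke and Barto, 1996). It equals $R_{\mathcal V}r$, where
$$
R_{\mathcal V}=\Phi\,(\Phi^*R^{-1}\Phi)^{-1}\Phi^* . \tag{1}
$$
We call $\mathcal V$ *admissible* if the inverse in (1) exists, and count the TD error as infinite otherwise. We use the same notation and terminology with any bounded invertible operator in place of $R$.

### 2.2 Optimal Representations

**Definition 1 (Optimal errors).** With infima taken over representations of dimension at most $k$, the worst-case errors are
$$
\omega_{\rm MC}(k)=\inf\|R-\Pi_{\mathcal V}R\|,\qquad \omega_{\rm TD}(k)=\inf\|R-R_{\mathcal V}\| .
$$
For a random reward $r$, the average errors are
$$
\mathcal E_{\rm MC}(k)=\inf\mathbb E\|Rr-\Pi_{\mathcal V}Rr\|^2,\qquad \mathcal E_{\rm TD}(k)=\inf\mathbb E\|Rr-R_{\mathcal V}r\|^2 .
$$

Each TD error is at least the corresponding Monte Carlo error. The number $\omega_{\rm MC}(k)$ is the singular value $\sigma_{k+1}$ of $R$. In infinite dimension we take this as the definition of $\sigma_{k+1}$.

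On a finite state space, we call a random reward *isotropic* if, after rescaling, $\mathbb E\langle r,v\rangle^2=\|v\|^2$ for all $v$. In that case
$$
\mathcal E_{\rm MC}(k)=\sum_{i>k}\sigma_i^2,\qquad \mathcal E_{\rm TD}(k)=\inf\|R-R_{\mathcal V}\|_F^2 .
$$
An example is the uniform distribution on $\{r:\sum_s\sqrt{\xi(s)}\,|r(s)|\le1\}$. For uniform $\xi$, this gives the $l_1$-ball optimality criterion of Le Lan et al. (2023).

## 3 Polar Representations

Every bounded invertible operator $B$ has a polar decomposition $B=AQ^*$, where $A=(BB^*)^{1/2}$ and $Q$ is orthogonal. For $B=R$ and a reversible chain sampled on-policy, $Q=I$. In general, $Q$ records the misalignment between left and right singular vectors, which Le Lan et al. (2023) found empirically to affect the TD error.

**Proposition 1 (Polar invariance).** *Let the state space be finite and write $R=AQ^*$. Suppose that $\mathcal V$ contains the top $d$ left singular vectors of $R$ and that $Q\mathcal V=\mathcal V$. Then $\mathcal V$ is admissible, and the $j$-th singular value of $R-R_{\mathcal V}$ is at most $\sigma_{d+j}$ for every $j$.*

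The only such $\mathcal V$ may be the whole space, so we relax the invariance.

**Definition 2 (Polar representation).** A representation $\mathcal V$ is *$\delta$-polar* for $B=AQ^*$ if there is a linear map $T:\mathcal V\to\mathcal V$ such that
$$
\|A^{-1/2}(Q^*Tv-v)\|\le\delta\|v\|\qquad\text{for all }v\in\mathcal V .
$$

**Lemma 1 (TD error of a polar representation).** *Let $\|B\|\le2$ and $0\le\delta\le1/4$. If $\mathcal V$ is $\delta$-polar for $B$, then it is admissible and*
$$
\|B-B_{\mathcal V}\|\le\sqrt{1+9\delta^2}\,\|B\| .
$$
*In finite dimension, let $a$ be the compression of $A$ to $A^{-1/2}\mathcal V$. Then also*
$$
2\langle B,B_{\mathcal V}\rangle_F-\|B_{\mathcal V}\|_F^2\ge\|a\|_F^2-32\delta^2\operatorname{tr}a,
\qquad \|B_{\mathcal V}\|_1\le2\operatorname{tr}a .
$$

Splitting each feature into $m$ spectral bands of $Q$ gives invariance up to $O(1/m)$. However, Definition 2 amplifies this defect by $A^{-1/2}$, so band splitting alone needs $m$ to grow with the condition number. Our next result removes this dependence. It only requires that no direction be almost annihilated by both $B$ and $B^*$.

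**Lemma 2 (Existence of polar representations).** *Let $\beta,\delta\in(0,1/4]$. Suppose that $\|B\|\le2$ and $BB^*+B^*B\succeq\beta^2I$. Then every finite-dimensional subspace $\mathcal U$ lies in a $\delta$-polar representation of dimension at most $96\dim\mathcal U/(\beta\delta)$.*

The successor representation need not satisfy these hypotheses. We bring it to this form with two operations that are compatible with (1).

**Lemma 3 (Changes of operator).** *Let $B$, $B'$ and $M$ be bounded invertible operators, and let $\mathcal V$ be admissible for $B$.*

1. *If the ranges of $B'-B$ and $(B'-B)^*$ lie in $\mathcal V$, then $\mathcal V$ is admissible for $B'$ and $B'-B'_{\mathcal V}=B-B_{\mathcal V}$.*
2. *The subspace $M\mathcal V$ is admissible for $MBM^*$, and $(MBM^*)_{M\mathcal V}=MB_{\mathcal V}M^*$.*

The first operation lets us clip the large singular values. The second lets us enlarge the directions in which an operator and its adjoint are both small.

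**Lemma 4 (Balancing).** *Let $R_0$ be invertible with $\|R_0\|\le1$, and let $\beta\in(0,1/4]$. There is a positive invertible $Y\preceq I$ such that $B=Y^{-1/2}R_0Y^{-1/2}$ satisfies*
$$
BB^*+B^*B\succeq\beta^2I,\qquad \|B\|^2\le1+2\beta^2,\qquad \|B-YBY\|\le2\beta .
$$

The proofs for this section are in Appendix A.

## 4 Representations for an Unknown Reward

We can now state our main results, which are proved in Appendix B.

**Theorem 1 (Worst-case rewards).** *Under Assumption 1, for all $d\ge1$ and $\epsilon\in(0,1]$, there is an admissible representation $\mathcal V$ of dimension at most $3072\,d/\epsilon$ such that*
$$
\|V^\pi-R_{\mathcal V}r\|\le(1+\epsilon)\,\omega_{\rm MC}(d)\,\|r\|\qquad\text{for every reward }r .
$$

**Theorem 2 (Isotropic rewards).** *There is an absolute constant $C$ with the following property. For every finite MDP, policy, discount factor and full-support $\xi$, every isotropic reward distribution and every $d\ge1$,*
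$$
\mathcal E_{\rm MC}(Cd)\le\mathcal E_{\rm TD}(Cd)\le\mathcal E_{\rm MC}(d).
$$

We have not optimized the constants, and the value of $C$ given by our proof is very large. For the unweighted $l_1$-ball and a non-uniform $\xi$, comparing covariances gives the upper bound of Theorem 2 with an extra factor $\max\xi/\min\xi$.

The construction is explicit:

1. Clip the top singular values of $R$ and balance the result.
2. Split the top left and right singular vectors into spectral bands of the new polar factor.
3. Apply the linear correction from the proof of Lemma 2 and undo the balancing.

If $\Phi$ is a basis of the output, the columns of $G=L\Phi$ are cumulants whose value functions span it. Hence $O(d)$ auxiliary tasks suffice to specify the representation.

Theorem 1 also gives $\|R_{\mathcal V}\|\le3\|R\|$. So, even off-policy, the inverse of the LSTD matrix in orthonormal features is at most three times as large as in the tabular case.

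The proofs apply to any bounded invertible operator. They can therefore be run inside a wide representation, such as the last hidden layer of a network.

**Corollary 1 (Compressing a wide representation).** *For $d$ and $\epsilon$ as in Theorem 1, every admissible $\mathcal W$ contains an admissible $\mathcal V$ of dimension at most $3072\,d/\epsilon$ with*
$$
\|R-R_{\mathcal V}\|\le(1+\epsilon)\,\sigma_{d+1}+3\|R-R_{\mathcal W}\| .
$$
*Its construction uses only the covariance matrix and the LSTD matrix of the features of $\mathcal W$.*

Table 1 compares Theorem 1 with the negative results that follow.

| Representation | Number of features | TD error divided by $\omega_{\rm MC}(d)$, on the worst MDP |
|---|---|---|
| Top left singular vectors | any $k<S$ | unbounded |
| $P$-invariant subspace | any $k<S$ | unbounded |
| Gaussian cumulants | any $k<S$ | unbounded |
| Best possible, on-policy | $2d-2$ | $\Omega((1-\gamma)^{-1/2})$ |
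| Polar | $O(d/\epsilon)$ | at most $1+\epsilon$ |

*Table 1: Worst-case TD error of different representations. The first three rows already hold for $d=1$.*

### 4.1 TD Needs More Features Than Monte Carlo

Without roughly doubling the dimension, no choice of features avoids the classical horizon factor.

**Proposition 2 (A factor of two is necessary).** *For all $d\ge2$ and $\gamma\in(0,1)$, there is an irreducible chain on $d^2$ states, sampled on-policy, such that*
$$
\omega_{\rm MC}(d)\le1,\qquad \omega_{\rm TD}(2d-2)\ge\frac{\gamma}{\sqrt{8(1-\gamma)}}-1 .
$$
*For isotropic rewards, $\mathcal E_{\rm TD}(2d-2)/\mathcal E_{\rm MC}(d)\to\infty$ as $\gamma\to1$.*

Thus the best constant in Theorem 2 is at least two.

### 4.2 Standard Auxiliary Tasks Can Miss the Optimum

With identity cumulants and uniform $\xi$, Monte Carlo training selects top singular vectors, and the critical points of TD training are $P$-invariant subspaces (Le Lan et al., 2023). Both fail on a simple corridor, as do random cumulants.

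**Proposition 3 (Corridor).** *Let $S\ge3$, let state $s$ move to $\max(s-1,1)$, and let $\xi$ be uniform. Then $\omega_{\rm MC}(1)$ and $\omega_{\rm TD}(2)$ stay bounded as $\gamma\to1$. In contrast, $\|R-R_{\mathcal V}\|=\Omega((1-\gamma)^{-1})$ in each of the following cases, for any $k<S$:*

1. *$\mathcal V$ is a $P$-invariant subspace of dimension $k$.*
2. *$\mathcal V$ is spanned by the top $k$ left singular vectors of $R$.*
3. *$\mathcal V\subseteq\operatorname{span}(RG)$, for almost every fixed draw of a Gaussian $G\in\mathbb R^{S\times k}$.*

### 4.3 The Role of Isotropy

Theorem 2 does not extend to arbitrary reward distributions, even for reversible chains.

**Proposition 4 (Anisotropic rewards).** *Let $\rho\ge1$, let $n,d\ge1$ be integers, and set $1-\gamma=(64\rho n)^{-n}$. There are a symmetric chain with uniform $\xi$ and a Gaussian reward distribution for which $\mathcal E_{\rm TD}(k)<\rho\,\mathcal E_{\rm MC}(d)$ implies $k\ge nd/2$.*

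For fixed $\rho$ and horizon $H=(1-\gamma)^{-1}$, this is an overhead of order $\log H/\log\log H$. Propositions 2–4 are proved in Appendix C.

## 5 Related Work

**Optimal representations.** Bellemare et al. (2019) measure a representation by its regression error. The TD criterion studied here is due to Le Lan et al. (2023), who solve it for symmetric chains with uniform sampling. Yu and Bertsekas (2009) adapt TD features by local optimization. Ghosh and Bellemare (2020) show that orthonormal bases of invariant subspaces make off-policy TD stable. Proposition 3 shows that these subspaces can nonetheless be far from optimal in accuracy.

**Approximation factors.** For fixed features, the ratio between the TD and regression errors is well understood (Tsitsiklis and Van Roy, 1997; Yu and Bertsekas, 2010; Scherrer, 2010). Mou et al. (2023) and Amortila et al. (2023) prove lower bounds for general estimators. Applied to the top singular vectors, this theory gives $\mathcal E_{\rm TD}(d)\le\mathcal E_{\rm MC}(d)/(1-\gamma^2)$ on-policy and no uniform bound off-policy. To our knowledge, this was the best general comparison available.

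**Galerkin methods.** Equation (1) is a Galerkin approximation, and Proposition 1 reduces it to a Nyström approximation of $A$ (see Gittens and Mahoney, 2016). Splitting vectors into spectral bands is the Weyl–von Neumann argument (see Berg, 1971). We recall its combination with the polar decomposition as a classical way to find bases in which the finite section method converges; see Gohberg and Feldman (1974) and Brown (2007) for that theory. Lemma 4 is in the spirit of operator scaling (Gurvits, 2004) and uses the metric of Thompson (1963). What we add is the balancing equation and the correction step, which together remove the condition number, and the comparison with the best low-rank approximation.

## 6 Conclusion

When the reward is unknown and isotropic, the price of bootstrapping is a constant factor in the number of features. Representations that achieve this come from the polar factor of the successor representation, and the usual auxiliary tasks need not find them.

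Our results concern the TD fixed point of a single policy. The TD(0) iteration converges to it on-policy, whereas off-policy one may need LSTD. The construction also uses the model, or the exact moment matrices of a wider representation. Two questions remain open: whether a sample-based auxiliary loss can learn polar representations, and what the best constant in Theorem 2 is.

## References

- Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.
- Bellemare, M. G., et al. (2019). A geometric perspective on optimal representations for reinforcement learning. *NeurIPS*.
- Berg, I. D. (1971). An extension of the Weyl–von Neumann theorem to normal operators. *Trans. Amer. Math. Soc.*
- Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*.
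- Brown, N. P. (2007). Quasi-diagonality and the finite section method. *Math. Comp.*
- Dayan, P. (1993). Improving generalization for temporal difference learning: the successor representation. *Neural Computation*.
- Farebrother, J., et al. (2023). Proto-value networks: scaling representation learning with auxiliary tasks. *ICLR*.
- Ghosh, D. and Bellemare, M. G. (2020). Representations for stable off-policy reinforcement learning. *ICML*.
- Gittens, A. and Mahoney, M. W. (2016). Revisiting the Nyström method for improved large-scale machine learning. *JMLR*.
- Gohberg, I. and Feldman, I. (1974). *Convolution Equations and Projection Methods for Their Solution*. AMS.
- Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.*
- Kolter, J. Z. (2011). The fixed points of off-policy TD. *NeurIPS*.
- Le Lan, C., Tu, S., Rowland, M., Harutyunyan, A., Agarwal, R., Bellemare, M. G., and Dabney, W. (2023). Bootstrapped representations in reinforcement learning. *ICML*.
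- Lyle, C., Rowland, M., Ostrovski, G., and Dabney, W. (2021). On the effect of auxiliary tasks on representation dynamics. *AISTATS*.
- Mou, W., Pananjady, A., and Wainwright, M. J. (2023). Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*
- Scherrer, B. (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? *ICML*.
- Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.*
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*.
- Yu, H. and Bertsekas, D. P. (2009). Basis function adaptation methods for cost approximation in MDP. *IEEE ADPRL*.
- Yu, H. and Bertsekas, D. P. (2010). Error bounds for approximations from projected linear equations. *Math. Oper. Res.*

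## A Proofs for Section 3

### Proof of Lemma 1

Let $\hat{\mathcal V}=A^{-1/2}\mathcal V$, and let $\hat\Pi$ be the orthogonal projection onto it. Define an operator $E$ that vanishes on $\hat{\mathcal V}^\perp$ and satisfies
$$
EA^{-1/2}v=A^{-1/2}(Q^*Tv-v),\qquad v\in\mathcal V .
$$
Then $\|Ex\|\le\delta\|A^{1/2}\hat\Pi x\|$ for all $x$. Hence
$$
\|E\|\le\sqrt2\,\delta\le\tfrac12,\qquad \|E\|_F^2\le\delta^2\operatorname{tr}a .
$$
Since $A^{-1/2}Q^*Tv=(I+E)A^{-1/2}v$, the map $T$ is injective. It is therefore a bijection of $\mathcal V$.

Fix $r\in\mathcal H$ and $v\in\mathcal V$, and put $g=A^{1/2}Q^*r$ and $\hat v=A^{-1/2}v$. Then $B^{-1}v-r=QA^{-1/2}(\hat v-g)$. Testing against the vectors $Tw$, $w\in\mathcal V$, shows that
$$
B^{-1}v-r\perp\mathcal V\iff(\hat\Pi+E^*)(\hat v-g)=0 .
$$
Write $\hat v=\hat\Pi g+z$ with $z\in\hat{\mathcal V}$. The equation becomes $(I+E^*)z=E^*(I-\hat\Pi)g$. Its unique solution is $z=Kg$, where
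$$
K=E^*(I+E^*)^{-1}(I-\hat\Pi).
$$
This solution does lie in $\hat{\mathcal V}$, because the range of $E^*$ does. So $\mathcal V$ is admissible and
$$
B_{\mathcal V}=A^{1/2}(\hat\Pi+K)A^{1/2}Q^*,\qquad \|K\|\le3\delta,\qquad \|K\|_F^2\le4\delta^2\operatorname{tr}a. \tag{2}
$$
The ranges of $I-\hat\Pi$ and $K$ are orthogonal, so $\|I-\hat\Pi-K\|^2\le1+9\delta^2$. This proves the first bound.

For the other two, decompose along $\hat{\mathcal V}\oplus\hat{\mathcal V}^\perp$:
$$
A=\begin{pmatrix}a&b\\ b^*&c\end{pmatrix},\qquad \hat\Pi+K=\begin{pmatrix}I&K\\0&0\end{pmatrix}.
$$
By (2),
$$
\begin{aligned}
\langle B,B_{\mathcal V}\rangle_F&=\|a\|_F^2+\|b\|_F^2+\operatorname{tr}(aKb^*)+\operatorname{tr}(Kcb^*),\\
\|B_{\mathcal V}\|_F^2&=\|a\|_F^2+2\operatorname{tr}(aKb^*)+\operatorname{tr}(aKcK^*).
\end{aligned}
$$
We have $2\operatorname{tr}(Kcb^*)\ge-\|b\|_F^2-\|Kc\|_F^2$ and $\|a\|,\|c\|\le2$. Therefore
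$$
2\langle B,B_{\mathcal V}\rangle_F-\|B_{\mathcal V}\|_F^2\ge\|a\|_F^2-8\|K\|_F^2\ge\|a\|_F^2-32\delta^2\operatorname{tr}a .
$$
Finally, $K=\hat\Pi K$ and $\|A^{1/2}\hat\Pi\|_F^2=\operatorname{tr}a$, so
$$
\|B_{\mathcal V}\|_1\le\operatorname{tr}a+\sqrt2\,\|A^{1/2}\hat\Pi\|_F\|K\|_F\le(1+2\sqrt2\,\delta)\operatorname{tr}a\le2\operatorname{tr}a. \qquad\blacksquare
$$

### Proof of Proposition 1

Rescale so that $\|R\|\le2$. The choice $T=Q|_{\mathcal V}$ shows that $\mathcal V$ is $0$-polar, so (2) gives
$$
R-R_{\mathcal V}=A^{1/2}(I-\hat\Pi)A^{1/2}Q^* .
$$
The top $d$ left singular vectors are eigenvectors of $A$, so they also lie in $A^{-1/2}\mathcal V$. If $\Pi_d$ is the projection onto their span, then $0\preceq A^{1/2}(I-\hat\Pi)A^{1/2}\preceq A(I-\Pi_d)$. The claim follows from the monotonicity of eigenvalues. $\blacksquare$

### Proof of Lemma 2

*Band splitting.* Let $\eta=\beta\delta/6$. Partition the open upper half of the unit circle into $\lceil\pi/(2\eta)\rceil$ arcs of length at most $2\eta$. Together with their mirror images and the points $\pm1$, these partition the circle into at most $8/\eta$ cells. Let $z_j$ be the midpoint of cell $j$, and let $\Lambda_j$ be the corresponding spectral projection of the complexification of $Q$.

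The space $\bigoplus_j\Lambda_j(\mathcal U+Q\mathcal U)_{\mathbb C}$ is closed under conjugation. It is therefore the complexification of a real subspace $\mathcal V_0\supseteq\mathcal U+Q\mathcal U$, with
$$
\dim\mathcal V_0\le\frac{16\dim\mathcal U}{\eta}=\frac{96\dim\mathcal U}{\beta\delta}.
$$
The complexified space is invariant under $\sum_jz_j\Lambda_j$, which is within $\eta$ of $Q$. For $x\in\mathcal V_0$, write
$$
Qx=Nx+\Delta x,\qquad Nx\in\mathcal V_0,\quad \Delta x\perp\mathcal V_0 .
$$
Then $\|N\|\le1$, $\|\Delta\|\le\eta$, and $\Delta$ vanishes on $\mathcal U$.

*Correction.* Let $A'=QAQ^*=(B^*B)^{1/2}$ and $\Sigma=A+A'$. Since $\|A\|\le2$,
$$
\Sigma\succeq\tfrac12(A^2+A'^2)\succeq\tfrac12\beta^2I .
$$
For $x\in\mathcal V_0$, define
$$
y(x)=\Sigma^{-1}Q^*\Delta x,\qquad Jx=x-A'y(x).
$$
We have $\|\Sigma^{1/2}y(x)\|\le(\sqrt2\,\eta/\beta)\|x\|\le\delta\|x\|/4$. Since $A,A'\preceq\Sigma$, it follows that
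$$
\|A^{1/2}y(x)\|\le\tfrac\delta4\|x\|,\qquad \|A'^{1/2}y(x)\|\le\tfrac\delta4\|x\|. \tag{3}
$$
In particular $\|Jx-x\|\le\|x\|/2$, so $J$ is injective. It is also the identity on $\mathcal U$.

Set $\mathcal V=J\mathcal V_0\supseteq\mathcal U$ and $T=JNJ^{-1}$. For $v=Jx$, the identity $\Delta x=Q\Sigma y(x)$ gives
$$
Qv-Tv=\Delta x-QA'y(x)+A'y(Nx)=QAy(x)+A'y(Nx).
$$
Apply $A^{-1/2}Q^*=Q^*A'^{-1/2}$ and use (3):
$$
\|A^{-1/2}(v-Q^*Tv)\|\le\|A^{1/2}y(x)\|+\|A'^{1/2}y(Nx)\|\le\tfrac\delta2\|x\|\le\delta\|v\|. \qquad\blacksquare
$$

### Proof of Lemma 3

Write $B$ in blocks along $\mathcal V\oplus\mathcal V^\perp$. By the Schur complement formula, $(B^{-1})_{11}$ is invertible if and only if $B_{22}$ is. Its inverse is then $B_{11}-B_{12}B_{22}^{-1}B_{21}$. Hence
$$
B-B_{\mathcal V}=\begin{pmatrix}B_{12}B_{22}^{-1}B_{21}&B_{12}\\B_{21}&B_{22}\end{pmatrix}. \tag{4}
$$
In part 1, $B'$ differs from $B$ only in the block $B_{11}$, which does not appear in (4). For part 2, substitute the basis $M\Phi$ into (1) and use
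$$
(M\Phi)^*(MBM^*)^{-1}M\Phi=\Phi^*B^{-1}\Phi. \qquad\blacksquare
$$

### Proof of Lemma 4

Let $F(Z)=R_0ZR_0^*+R_0^*ZR_0$. We first solve the equation
$$
Z=I+\beta^2F(Z)^{-1}. \tag{5}
$$
Put $\mu=\beta^2\|R_0^{-1}\|^2$ and $\mathcal Z=\{Z:I\preceq Z\preceq(1+\mu)I\}$. For $Z\in\mathcal Z$, the operator $X=\beta^2F(Z)^{-1}$ satisfies $0\preceq X\preceq\mu I$. So the right side of (5) maps $\mathcal Z$ to itself.

The Thompson distance between $Z$ and $Z'$ is the least $t\ge0$ with $e^{-t}Z\preceq Z'\preceq e^tZ$. On $\mathcal Z$ it is at most $\log(1+\mu)$. It is also equivalent there to the norm distance, hence complete. If $Z$ and $Z'$ are at distance $t$, the corresponding operators satisfy $X'\preceq e^tX$, and so
$$
I+X'\preceq I+e^tX\preceq\frac{1+\mu e^t}{1+\mu}\,(I+X).
$$
The same holds with the roles exchanged. The function $t\mapsto\log\frac{1+\mu e^t}{1+\mu}$ vanishes at $0$, and its derivative is bounded by a constant less than one on $[0,\log(1+\mu)]$. The map is thus a strict contraction, and iterating it converges to a solution $Z$ of (5).

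Set $Y=Z^{-1}$. Then
$$
BB^*+B^*B=Z^{1/2}F(Z)Z^{1/2}=\beta^2(I-Y)^{-1}\succeq\beta^2I .
$$
This identity also gives $\|(I-Y)^{1/2}B\|\le\beta$ and $\|(I-Y)^{1/2}B^*\|\le\beta$. Therefore
$$
\|B-YBY\|\le\|(I-Y)B\|+\|YB(I-Y)\|\le2\beta .
$$
Finally, use $\|x\|^2=\|Y^{1/2}x\|^2+\|(I-Y)^{1/2}x\|^2$ twice:
$$
\|B\|^2\le\|Y^{1/2}B\|^2+\beta^2=\|B^*Y^{1/2}\|^2+\beta^2\le\|R_0^*\|^2+2\beta^2. \qquad\blacksquare
$$

## B Proofs for Section 4

### The common construction

Fix $k\ge1$ and $\beta,\delta\in(0,1/4]$. If $\dim\mathcal H\le k$, the whole space has zero TD error and there is nothing to prove. Otherwise $\sigma_{k+1}>0$. Since (1) is homogeneous in $R$, we rescale so that $\sigma_{k+1}=1$.

Write $R=A_0Q_0^*$. The spectral subspace of $A_0$ for $(1,\infty)$ has dimension at most $k$. Indeed, otherwise there would be a $(k+1)$-dimensional subspace on which $\|R^*x\|\ge\lambda\|x\|$ for some $\lambda>1$. Every representation of dimension at most $k$ is orthogonal to a unit vector of that subspace, which would give $\sigma_{k+1}\ge\lambda$.

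Hence $R_0=\min(A_0,1)\,Q_0^*$ is invertible, has norm at most one, and differs from $R$ by an operator of rank at most $k$. Let $\mathcal U_0$ be the sum of the ranges of $R-R_0$ and its adjoint, so that $\dim\mathcal U_0\le2k$.

Apply Lemma 4 to $R_0$ to obtain $Y$ and $B=AQ^*$. Given a finite-dimensional $\mathcal U\supseteq Y^{-1/2}\mathcal U_0$, let $\mathcal W\supseteq\mathcal U$ be the $\delta$-polar representation for $B$ given by Lemma 2. Set $\mathcal V=Y^{1/2}\mathcal W$, which contains $\mathcal U_0$. By Lemmas 1 and 3, $\mathcal V$ is admissible for $R$ and
$$
R-R_{\mathcal V}=R_0-Y^{1/2}B_{\mathcal W}Y^{1/2}=Y^{1/2}(B-B_{\mathcal W})Y^{1/2}. \tag{6}
$$

### Proof of Theorem 1

Take $k=d$, $\mathcal U=Y^{-1/2}\mathcal U_0$ and $\beta=\delta=\sqrt\epsilon/4$. Then
$$
\dim\mathcal V\le96\cdot2d\cdot\frac{16}{\epsilon}=\frac{3072\,d}{\epsilon}.
$$
By (6) and Lemmas 1 and 4,
$$
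\|R-R_{\mathcal V}\|\le\sqrt{(1+9\delta^2)(1+2\beta^2)}\le1+\epsilon. \qquad\blacksquare
$$

### Proof of Theorem 2

The lower bound holds because orthogonal projection minimizes the error for each reward.

For the upper bound, take $k=2d$, $\beta=1360^{-4}$ and $\delta=\sqrt\beta$. Let $\mathcal U$ be spanned by $Y^{-1/2}\mathcal U_0$ and the top $k$ eigenvectors of $A$. Then $\dim\mathcal U\le3k$, so
$$
m:=\dim\mathcal V\le288\,k\,\beta^{-3/2}.
$$
This is an absolute constant times $d$.

Let $a$ be the compression of $A$ to $A^{-1/2}\mathcal W$. The top $k$ singular values of $R_0$ equal one. Since $R_0=Y^{1/2}BY^{1/2}$ and $\|Y\|\le1$, the top $k$ eigenvalues of $A$ are at least one. Their eigenvectors lie in $\mathcal W$, and hence in $A^{-1/2}\mathcal W$. Therefore $\|a\|_F\ge\sqrt k$.

Now expand (6), using $Y^{1/2}R_0Y^{1/2}=YBY$:
$$
\begin{aligned}
\|R_0\|_F^2-\|R-R_{\mathcal V}\|_F^2
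&=2\langle YBY,B_{\mathcal W}\rangle_F-\|Y^{1/2}B_{\mathcal W}Y^{1/2}\|_F^2\\
&\ge2\langle B,B_{\mathcal W}\rangle_F-\|B_{\mathcal W}\|_F^2-4\beta\|B_{\mathcal W}\|_1\\
&\ge\|a\|_F^2-40\beta\operatorname{tr}a .
\end{aligned}
$$
The first inequality uses Lemma 4 and the second uses Lemma 1. We have $\operatorname{tr}a\le\sqrt m\,\|a\|_F$ and $40\beta\sqrt m\le680\,\beta^{1/4}\sqrt k=\sqrt k/2$. So the last line is at least $\|a\|_F(\|a\|_F-\sqrt k/2)\ge k/2=d$.

Since $\|R_0\|_F^2=2d+\sum_{i>2d}\sigma_i^2$ and $\sigma_{d+1},\dots,\sigma_{2d}\ge1$, we conclude that
$$
\|R-R_{\mathcal V}\|_F^2\le d+\sum_{i>2d}\sigma_i^2\le\sum_{i>d}\sigma_i^2=\mathcal E_{\rm MC}(d). \qquad\blacksquare
$$

### Proof of Corollary 1

The restriction of $R_{\mathcal W}$ to $\mathcal W$ is invertible, with inverse $\Pi_{\mathcal W}L|_{\mathcal W}$. For $\mathcal V\subseteq\mathcal W$, formula (1) applied to this restriction gives $R_{\mathcal V}$. The proof of Theorem 1, run in the space $\mathcal W$, therefore yields a $\mathcal V$ with
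$$
\|R_{\mathcal W}-R_{\mathcal V}\|\le(1+\epsilon)\,\sigma_{d+1}(R_{\mathcal W})\le(1+\epsilon)\big(\sigma_{d+1}+\|R-R_{\mathcal W}\|\big).
$$
The triangle inequality finishes the proof. $\blacksquare$

## C Proofs for Sections 4.1–4.3

By (1), a unit vector $w\perp\mathcal V$ is annihilated by both $R_{\mathcal V}$ and its adjoint. Hence
$$
\|R-R_{\mathcal V}\|\ge\max(\|Rw\|,\|R^*w\|). \tag{7}
$$

### Proof of Proposition 2

Consider a walk on $\{1,\dots,d\}$ that stays put with probability $\gamma$ and otherwise resamples its position uniformly. Our states are the pairs $(x,y)$ of consecutive positions, and $\xi$ is their stationary law.

Let $h_1,\dots,h_{d-1}$ be mean-zero functions of the position that are orthonormal under the uniform law. Set $g_i(x,y)=h_i(x)$ and $f_i(x,y)=h_i(y)$. Then $\langle f_i,g_j\rangle=\gamma\,\mathbb I[i=j]$ and $P=\mathbf 1\mathbf 1^*+\sum_if_ig_i^*$. Summing the geometric series gives
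$$
R=I+\frac{\gamma}{1-\gamma}\mathbf 1\mathbf 1^*+\frac{\gamma}{1-\gamma^2}\sum_if_ig_i^* .
$$
Since $R-I$ has rank $d$, we have $\sigma_{d+1}\le1$.

The $2d-1$ functions $\mathbf 1,f_i,g_i$ have a Gram matrix with least eigenvalue $1-\gamma$. If $\dim\mathcal V\le2d-2$, their span contains a unit vector $w\perp\mathcal V$. For this vector,
$$
\|(R-I)w\|^2+\|(R-I)^*w\|^2\ge\frac{\gamma^2(1-\gamma)}{(1-\gamma^2)^2}\ge\frac{\gamma^2}{4(1-\gamma)} .
$$
The bound on $\omega_{\rm TD}$ follows from (7). The last claim holds because $\mathcal E_{\rm TD}(k)\ge\omega_{\rm TD}(k)^2$ and $\mathcal E_{\rm MC}(d)\le d^2$. $\blacksquare$

### Proof of Proposition 3

As $\xi$ is uniform, we may use Euclidean norms. We have $P^t=\mathbf 1e_1^\top$ for $t\ge S-1$, so
$$
R=(1-\gamma)^{-1}\mathbf 1e_1^\top+D_\gamma,
$$
where $D_\gamma$ is bounded uniformly in $\gamma$. In particular $\sigma_2$ is bounded.

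Take $\mathcal V=\operatorname{span}(\mathbf 1,e_1)$. The blocks $R_{12},R_{21},R_{22}$ are then those of $D_\gamma$. Let $w\perp\mathcal V$ and $x=Rw$. Then $x_1=0$, so $\|Px\|\le\|x\|$ and
$$
2\langle w,Rw\rangle-\|w\|^2=\|x\|^2-\gamma^2\|Px\|^2\ge0 .
$$
Thus $\|R_{22}^{-1}\|\le2$, and (4) shows that $\omega_{\rm TD}(2)$ is bounded.

For the lower bounds, by (7) it suffices to find a unit $w\perp\mathcal V$ with $|w_1|$ bounded away from zero as $\gamma\to1$.

1. The space $\mathcal V^\perp$ is nonzero and invariant under $P^\top$, whose eigenvalues are real. So it contains an eigenvector of $P^\top$. Every such eigenvector is a multiple of $e_1$ or of $e_1-e_2$.
2. Take the last left singular vector of $R$, which is a top eigenvector of $L^\top L$. As $\gamma\to1$, this matrix tends to the Laplacian of the path. The Laplacian is tridiagonal and irreducible, so its eigenvalues are simple and its eigenvectors have nonzero first entry.
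3. Almost surely $e_2\notin\operatorname{span}G$, so there is a $z\perp\operatorname{span}G$ with $z_2\ne0$. The vector $L^\top z$ is bounded and orthogonal to $\operatorname{span}(RG)$. Its first entry $z_1-\gamma(z_1+z_2)$ tends to $-z_2$. $\blacksquare$

### Proof of Proposition 4

Let $t=1/(8\sqrt{\rho n})$, so that $1-\gamma=t^{2n}$. For each $0\le j<n$ and $1\le i\le d$, take a two-state chain with flip probability $(t^{2j}-t^{2n})/(2\gamma)$. Let $P$ be their disjoint union, which has $S=2nd$ states.

The operator $L\preceq I$ has eigenspaces $\mathcal X_0,\dots,\mathcal X_n$, with eigenvalue $t^{2j}$ on $\mathcal X_j$. For $j<n$, let $e_{j1},\dots,e_{jd}$ be an orthonormal basis of $\mathcal X_j$. Let $\Pi$ be the projection onto the span of the $d$ vectors $n^{-1/2}\sum_{j<n}e_{ji}$. Choose the centred Gaussian reward for which $V^\pi$ has covariance
$$
I+8\rho n\,L^{-1/2}\Pi L^{-1/2}.
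$$
The second term has rank $d$, so $\mathcal E_{\rm MC}(d)\le S$.

Suppose that $\mathcal V$ has dimension at most $k$ and average TD error at most $\rho S$. Let $O$ be the orthogonal projection onto $(L^{1/2}\mathcal V)^\perp$. As $L$ is symmetric, the TD error vector is $L^{-1/2}OL^{1/2}V^\pi$. Hence
$$
\|L^{-1/2}OL^{1/2}\|_F^2+8\rho n\,\|L^{-1/2}O\Pi\|_F^2\le2\rho nd .
$$
The second term gives $\operatorname{tr}(O\Pi)\le d/4$. In the first term, each block $O_{jl}$ with $j>l$ is multiplied by $t^{l-j}\ge1/t$. Since $O$ is symmetric, its off-diagonal block part $O'$ satisfies
$$
\|O'\|_F^2\le4t^2\rho nd=d/16 .
$$
The block-diagonal part of $\Pi$ is at most $I/n$, and $I-O$ is a projection of rank at most $k$. Therefore
$$
\frac{3d}{4}\le\operatorname{tr}\big((I-O)\Pi\big)\le\frac kn+\sqrt d\,\|O'\|_F\le\frac kn+\frac d4 ,
$$
which gives $k\ge nd/2$. $\blacksquare$
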